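\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}
\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother

\begin{document}

\begin{center}
\textbf{\Large A short proof of the multivariate Edgeworth expansion for bootstrap distributions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.2truein
\begin{center}
\textbf{Abstract}
\end{center}
Wood (2025) extended Theorem 5.1 of Hall (1992), on Edgeworth expansions of bootstrap distributions, to vector-valued smooth functions of several sample means. His argument describes how to modify Hall's long proof. We give a short, self-contained proof. After a negligible Gaussian vector is added to the resampled means, their expansion holds in total variation. Integration by parts transfers it to the statistic, and the Gaussian vector is then removed. No truncation of the resampled vectors is needed, nor any version of Hall's Lemma 5.3. For an error of order $n^{-(\nu+1)/2}$ outside an event of probability $O(n^{-\lambda})$, the proof uses $(\nu+3)(1+\lambda)$ moments in every dimension. We show that this number cannot in general be reduced.

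\section{Introduction}

A bootstrap distribution has finite support, so it violates Cram\'er's condition, on which the classical theory of Edgeworth expansions rests (Bhattacharya and Rao, 1976; Bhattacharya and Ghosh, 1978). Babu and Singh (1984) obtained a one-term expansion nonetheless, by controlling the empirical characteristic function over an exponentially long range of frequencies. Theorem 5.1 of Hall (1992) gives expansions of every order, with high probability, for a real-valued smooth function of a sample mean. Theorem 1 of Wood (2025) extends this to $k$ samples and to statistics with values in $\R^q$, as is required for confidence regions and chi-squared tests.

Hall's proof occupies 21 pages and itself relies on the estimates of Bhattacharya and Rao. It truncates the resampled vectors and applies a smoothing inequality in the space of the means. It must then bound the Gaussian measure of a neighbourhood of a curved, data-dependent boundary in that space, which is the purpose of Hall's Lemma 5.3. Wood keeps this structure and generalizes that lemma. Song (2018) takes another route for the resampled mean, through the weak Cram\'er condition of Angst and Poly (2017), but also uses the estimates of Bhattacharya and Rao and, for the studentized mean, Hall's Lemma 5.3.

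The proof given here uses none of these tools. It rests on three observations.
\begin{enumerate}
\item[(i)] A bound on the sample moment of order $\nu+3$ forces the next sample moment to be $O(n^{1/4})$. One further term of the expansion is therefore available at no cost.
\item[(ii)] Once Gaussian noise has been added, the accuracy so gained lets us pass from a uniform bound on densities to a total variation bound in one line.
\item[(iii)] Total variation bounds survive arbitrary maps. The noise can thus be removed in $\R^q$, where the required boundary estimate is a hypothesis of the theorem.
\end{enumerate}

Several of the devices are borrowed. Gaussian noise was added to bootstrap statistics by Lahiri (1993), for lattice data and on a much larger scale. Point (ii) uses the identity of Scheff\'e (1947). Bounding the high-frequency integral through its expectation follows Hall's Lemma 5.2. Transforming an expansion and then identifying it by its moments is the plan of Bhattacharya and Ghosh (1978). In place of their change of variables we use a finite-dimensional form of the integration by parts of Malliavin calculus, as in Watanabe (1987) and Yoshida (1992).

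Section 2 states the theorem and Section 3 collects definitions. Section 4 proves two expansions in total variation, and Section 5 shows that they apply with high probability. The proof is completed in Section 6. Section 7 discusses the moment condition.

\section{Notation, assumptions and main result}

\subsection{Notation and assumptions}

Write $\phi_{V}$ and $\Phi_{0,V}$ for the density and the law of $N(0,V)$, and $(\partial B)^\omega$ for the open $\omega$-neighbourhood of the boundary of $B$. We consider a class $\cB$ of Borel subsets of $\R^q$ such that, for some $\gamma>0$,
\begin{equation}
\sup_{B\in\cB}\Phi_{0,I_q}\{(\partial B)^\omega\}=O(\omega^\gamma),\qquad \omega\downarrow0.
\label{boundary}
\end{equation}

For $j=1,\ldots,k$, let $X_{j1},\ldots,X_{jn_j}$ be independent copies of a random vector $X_j\in\R^d$ with mean $\mu_j$, covariance matrix $V_j$ and characteristic function $\chi_j$. The $k$ samples are independent. Put
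\[
n=n_1+\cdots+n_k,\qquad \rho_j=n_j/n,\qquad \e=n^{-1/2},\qquad p=dk,
\]
and assume that the $\rho_j$ stay bounded away from zero. Cram\'er's condition is
\begin{equation}
\limsup_{\|t\|\to\infty}|\chi_j(t)|<1,\qquad j=1,\ldots,k.
\label{cramer}
\end{equation}
If $|\chi_j(t)|=1$, then $|\chi_j(mt)|=1$ for all integers $m$. Hence (\ref{cramer}) implies that $\sup_{\|t\|\ge\delta}|\chi_j(t)|<1$ for every $\delta>0$, and that $V_j$ is nonsingular.

Let $\bar X_j$ and $\hat V_j$ be the mean and covariance matrix of the empirical distribution of sample $j$. Let $\bar X_j^*$ be the mean of $n_j$ independent draws from that distribution, made independently for different $j$. Stacking the $k$ blocks gives vectors $\mu,\bar X,\bar X^*\in\R^p$. We write $P^*$ and $E^*$ for probability and expectation given the samples.

The statistic is built from $\hat A(x)=g(x;\bar X)$, where $g:\R^p\times\R^p\to\R^q$ is a Borel function satisfying the following condition.
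\begin{enumerate}
\item[(A)] Near $(\mu,\mu)$ we have $g(y;y)=0$, and the derivatives of $g(x;y)$ in $x$ of order at most $\nu+3$ exist and are continuous in $(x,y)$. The matrix $D_xg(\mu;\mu)$ has rank $q$.
\end{enumerate}
Define
\[
G(u)=\hat A(\bar X+u),\qquad S=n^{1/2}(\bar X^*-\bar X),\qquad T=n^{1/2}\hat A(\bar X^*)=\e^{-1}G(\e S).
\]
Under $P^*$, the covariance matrix of $S$ is $\hat\Sigma=\mathrm{diag}(\hat V_1/\rho_1,\ldots,\hat V_k/\rho_k)$. That of the linear part of $T$ is $\hat W=\hat J\hat\Sigma\hat J^\top$, where $\hat J=DG(0)$.

Finally, we recall the formal Edgeworth expansion of $T$. The conditional cumulant of $S$ with multi-index $\beta$, $|\beta|\ge2$, is $\e^{|\beta|-2}\hat\kappa_\beta$. Here $\hat\kappa_\beta$ is $\rho_j^{1-|\beta|}$ times the corresponding empirical cumulant of sample $j$ if $\beta$ involves only block $j$, and is zero if $\beta$ involves several blocks. Approximate $T$ by $F^\circ_\e(S)$, where
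\[
F^\circ_\tau(x)=\sum_{l=1}^{\nu+1}\frac{\tau^{l-1}}{l!}D^lG(0)[x,\ldots,x].
\]
With the $\hat\kappa_\beta$ and $D^lG(0)$ held fixed, the moment--cumulant formulae express the conditional moments and cumulants of $F^\circ_\e(S)$ as polynomials $\hat m_\alpha(\e)$ and $\hat\eta_\alpha(\e)$. The $\hat\eta_\alpha$ are the approximate cumulants of $T$. Collect powers of $\tau$ in the formal series
\begin{equation}
\exp\bigg\{\sum_{\alpha\ne0}\hat\eta_\alpha(\tau)\frac{(\ii t)^\alpha}{\alpha!}\bigg\}
=\sum_\alpha\hat m_\alpha(\tau)\frac{(\ii t)^\alpha}{\alpha!}
=e^{-t^\top\hat Wt/2}\sum_{l\ge0}\tau^l\tilde P_l(\ii t).
\label{formal}
\end{equation}
For $l\le\nu$, let $P_l(-\Phi_{0,\hat W}:\{\hat\eta_\alpha\})$ be the signed measure with Fourier transform $e^{-t^\top\hat Wt/2}\tilde P_l(\ii t)$, and write its density as $\check P_l\phi_{\hat W}$. The proof will confirm that this measure exists and that $\check P_l$ is a polynomial. Keeping more Taylor terms in $F^\circ_\tau$ would not affect it.

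\subsection{The main result}

\noindent\textbf{Theorem 1}. \textit{Let $\lambda>0$ and let $\nu\ge1$ be an integer. Assume (\ref{boundary}), (\ref{cramer}), (A) and
\begin{equation}
E\|X_j\|^{(\nu+3)(1+\lambda)}<\infty,\qquad j=1,\ldots,k.
\label{moment}
\end{equation}
Then there is a constant $C_0$ such that, outside an event of probability $O(n^{-\lambda})$,
\begin{equation}
\sup_{B\in\cB}\bigg|P^*(T\in B)-\sum_{l=0}^\nu n^{-l/2}P_l(-\Phi_{0,\hat W}:\{\hat\eta_\alpha\})(B)\bigg|\le C_0n^{-(\nu+1)/2}
\label{main}
\end{equation}
and
\begin{equation}
\max_{1\le l\le\nu}\ \sup_{y\in\R^q}\,(1+\|y\|)^{-3l}|\check P_l(y)|\le C_0.
\label{poly}
\end{equation}}

Wood (2025) states the result for standardized statistics, that is, with $\hat W=I_q$. Condition (A) spells out the centring, smoothness and rank properties of $\hat A$ that his proof uses. His assumptions on $\cB$ give (\ref{boundary}) with $\gamma=1$; they also include closure under translations, which we do not need. The choice $g(x;y)=x-y$ gives (\ref{poly}) for the polynomials on $\R^{dk}$ that belong to the means themselves.

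Wood assumes $s=2\lambda\max(2\nu+3,d+1)$ moments. His statement allows any $\lambda>0$, but his proof takes $\lambda\ge1$ (see his Lemmas 2 and 4 and Section 6.2). His moment condition implies (\ref{moment}) for all $\lambda\ge2/3$. Section 7 shows that whenever $s<(\nu+3)(1+\lambda)$, the existence of $s$ moments is not enough for (\ref{main}).

\section{Definitions used in the proof}

From now on $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants, which may change from line to line but do not depend on $n$, on $B$ or on the samples. A real polynomial $\pi$ is \textit{of type $l$} if its degree is at most $3l$, $\pi(-x)=(-1)^l\pi(x)$, and its coefficients are bounded by such a constant.

\subsection{The set $\cE_1$}

By (A) there is an $r>0$ such that, whenever $\|\bar X-\mu\|\le r$ and $\|u\|<3r$,
\begin{equation}
G(0)=0,\quad \|D^lG(u)\|\le C\ \ (l\le\nu+3),\quad \lambda_{\min}\{DG(u)DG(u)^\top\}\ge c.
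\label{Gbounds}
\end{equation}
Fix any $M>\max_jE\|X_j\|^{\nu+3}$. Let $\cE_1$ be the event that $\|\bar X-\mu\|\le r$ and, for every $j$,
\[
\lambda_{\min}(\hat V_j)\ge\tfrac12\lambda_{\min}(V_j),\qquad n_j^{-1}\sum_i\|X_{ji}\|^{\nu+3}\le M.
\]
In the rest of this section we work on $\cE_1$. There the eigenvalues of $\hat\Sigma$ and $\hat W$ lie in $[c,C]$. Moreover $\max_i\|X_{ji}\|\le(Mn)^{1/(\nu+3)}\le C\e^{-1/2}$, so that
\begin{equation}
n_j^{-1}\sum_i\|X_{ji}-\bar X_j\|^l\le
\begin{cases}C,&l\le\nu+3,\\ C\e^{-1/2},&l=\nu+4.\end{cases}
\label{free}
\end{equation}

\subsection{The Edgeworth density $\psi_\tau$}

Let $\hat\chi_j(t)=n_j^{-1}\sum_i\exp\{\ii t^\top(X_{ji}-\bar X_j)\}$. Its derivatives of order $l$ are bounded by the left side of (\ref{free}). Hence there is a constant $\delta>0$ such that $|\hat\chi_j(u_j/\rho_j)-1|\le1/2$ for all $u=(u_1,\ldots,u_k)\in\R^p$ with $\|u\|\le\delta$. On this ball put
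\[
K(u)=\sum_{j=1}^k\rho_j\log\hat\chi_j(u_j/\rho_j).
\]
Then $K(0)=0$, $DK(0)=0$ and $D^2K(0)=-\hat\Sigma$. After reducing the constant $\delta$, we have for $\|u\|\le\delta$
\begin{equation}
\|D^lK(u)\|\le C\ \ (l\le\nu+3),\quad \|D^{\nu+4}K(u)\|\le C\e^{-1/2},\quad \mathrm{Re}\,K(u)\le-c\|u\|^2.
\label{Kbounds}
\end{equation}
The second bound holds because the highest derivative of $\hat\chi_j$ enters linearly. The third follows from the first by Taylor's theorem.

For $\|\tau t\|\le\delta$, define
\begin{equation}
H(\tau,t)=\tau^{-2}K(\tau t)=\int_0^1(1-a)D^2K(a\tau t)[t,t]\,da,
\label{H}
\end{equation}
where the integral serves as the definition at $\tau=0$. Then $\chi^*(t)=E^*\exp(\ii t^\top S)$ satisfies
\[
\chi^*(t)=\prod_{j=1}^k\hat\chi_j(\e t_j/\rho_j)^{n_j},
\]
and this equals $e^{H(\e,t)}$ when $\|t\|\le\delta/\e$. Define the classical Edgeworth polynomials $Q_l$ and the signed density $\psi_\tau$ on $\R^p$ by
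\begin{equation}
\int e^{\ii t^\top x}Q_l(x)\phi_{\hat\Sigma}(x)\,dx=\frac1{l!}\,\partial_\tau^le^{H(\tau,t)}\Big|_{\tau=0},
\qquad \psi_\tau=\phi_{\hat\Sigma}\sum_{l=0}^{\nu+1}\tau^lQ_l.
\label{psi}
\end{equation}
Here $H(0,t)=-t^\top\hat\Sigma t/2$, and for $b\le\nu+1$ the derivative $\partial_\tau^bH(0,t)$ is a homogeneous polynomial of degree $b+2$ in $\ii t$ with bounded real coefficients. Multiplying a Fourier transform by $(\ii t)^\beta$ corresponds to applying $(-\partial)^\beta$ to the density. Therefore $Q_l$ is of type $l$ for $l\le\nu+1$. For $|\tau|\le1$, both $\psi_\tau$ and its Fourier transform $\mathscr F\psi_\tau$ are bounded in modulus by $Ce^{-c\|\cdot\|^2}$. Also $\int\psi_\tau=1$, since $H(\tau,0)=0$.

\subsection{The added noise and the set $\cE_2$}

Let $Z\sim N(0,I_p)$ be independent of everything else, and put
\[
\sigma=e^{-\sqrt n},\qquad \tilde S=S+\sigma Z.
\]
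Every positive power of $\sigma$ is eventually smaller than any given power of $\e$, while every negative power is $e^{o(n)}$. Let $\cE_2$ be the event
\[
\Delta_n:=\int_{\|t\|>\delta/\e}|\chi^*(t)|\,e^{-\sigma^2\|t\|^2/2}\,dt\le\e^{\nu+2}.
\]

\section{Two expansions in total variation}

Both expansions come from Taylor's theorem in $\tau$. The first concerns the means.

\head{Proposition 1} \textit{On $\cE_1\cap\cE_2$, the conditional density $f$ of $\tilde S$ satisfies $\int|f-\psi_\e|\le C\e^{\nu+5/4}$.}

\head{Proof of Proposition 1} Let $\|t\|\le\delta/\e$ and $0\le\tau\le\e$. By (\ref{Kbounds}) and (\ref{H}),
\[
\mathrm{Re}\,H\le-c\|t\|^2,\quad |\partial_\tau^lH|\le C\|t\|^{l+2}\ \ (l\le\nu+1),\quad |\partial_\tau^{\nu+2}H|\le C\e^{-1/2}\|t\|^{\nu+4}.
\]
Now $e^{-H}\partial_\tau^{\nu+2}e^H$ is $\partial_\tau^{\nu+2}H$ plus a polynomial in the lower derivatives. Thus $|\partial_\tau^{\nu+2}e^H|\le C\e^{-1/2}e^{-c\|t\|^2}$, and Taylor's theorem gives
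\[
|\chi^*(t)-\mathscr F\psi_\e(t)|\le C\e^{\nu+3/2}e^{-c\|t\|^2},\qquad\|t\|\le\delta/\e.
\]
Since $\mathscr Ff(t)=\chi^*(t)e^{-\sigma^2\|t\|^2/2}$, Fourier inversion yields
\begin{align*}
\sup|f-\psi_\e|&\le\int_{\|t\|\le\delta/\e}\big(|\chi^*-\mathscr F\psi_\e|+\sigma^2\|t\|^2|\mathscr F\psi_\e|\big)\,dt+\Delta_n+\int_{\|t\|>\delta/\e}|\mathscr F\psi_\e|\,dt\\
&\le C\e^{\nu+3/2}.
\end{align*}
Both $f$ and $\psi_\e$ have integral $1$, and $(\psi_\e-f)_+\le|\psi_\e|$ because $f\ge0$. So, for $0<\theta<1$,
\[
\int|f-\psi_\e|=2\int(\psi_\e-f)_+\le2\big(\sup|f-\psi_\e|\big)^\theta\int|\psi_\e|^{1-\theta}.
\]
Take $\theta=(\nu+5/4)/(\nu+3/2)$ and note that the last integral is bounded. \hfill$\square$

\medskip
The second expansion carries $\psi_\tau$ to $\R^q$. Put $F_\tau(x)=\tau^{-1}G(\tau x)$ for $\tau\ne0$ and $F_0(x)=\hat Jx$, so that $T=F_\e(S)$.

\head{Proposition 2} \textit{On $\cE_1$ there are polynomials $\pi_l$ on $\R^q$ of type $l$, $0\le l\le\nu$, such that for $0<\tau\le1$ and all Borel functions $h$ with $|h|\le1$,
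\begin{equation}
\bigg|\int h(F_\tau(x))\psi_\tau(x)\,dx-\sum_{l=0}^\nu\tau^l\int h(y)\pi_l(y)\phi_{\hat W}(y)\,dy\bigg|\le C\tau^{\nu+1}.
\label{push}
\end{equation}
With $F^\circ_\tau$ in place of $F_\tau$, the same bound holds for each polynomial $h$, with $C$ depending on $h$.}

\head{Proof of Proposition 2} The idea is to trade derivatives in $\tau$ for derivatives in $x$, which can be integrated by parts. For $\|\tau x\|<3r$ we have $F_\tau(x)=\int_0^1DG(a\tau x)x\,da$ and $D_xF_\tau(x)=DG(\tau x)$. On this set define the vector field
\[
v(\tau,x)=R(\tau x)[x,x],\qquad R(u)=DG(u)^\top\{DG(u)DG(u)^\top\}^{-1}\int_0^1aD^2G(au)\,da.
\]
By (\ref{Gbounds}), $R$ has bounded continuous derivatives up to order $\nu+1$. By construction $\partial_\tau F_\tau=(D_xF_\tau)v$. Hence, for smooth $h$,
\begin{equation}
\partial_\tau\{h(F_\tau)\}=v\cdot\nabla_x\{h(F_\tau)\}.
\label{trade}
\end{equation}
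Fix a smooth $\zeta:\R^p\to[0,1]$ with $\zeta(u)=1$ for $\|u\|\le r$ and $\zeta(u)=0$ for $\|u\|\ge2r$. Put
\[
w_0(\tau,x)=\zeta(\tau x)\psi_\tau(x),\qquad w_{l+1}=\partial_\tau w_l-\mathrm{div}_x(w_lv),\quad 0\le l\le\nu,
\]
all these functions being zero where $\|\tau x\|>2r$. By induction, $w_l$ has continuous derivatives up to order $\nu+1-l$, and for $|\tau|\le1$ both $w_l$ and these derivatives are bounded by $Ce^{-c\|x\|^2}$.

Let $h$ be either a polynomial, or a smooth function of compact support with $|h|\le1$. By (\ref{trade}) and integration by parts,
\[
\frac{d}{d\tau}\int h(F_\tau)\,w_l\,dx=\int h(F_\tau)\,w_{l+1}\,dx,\qquad0\le l\le\nu.
\]
Since $\|F_\tau(x)\|\le C\|x\|$ for $\|\tau x\|\le2r$, Taylor's theorem gives
\begin{equation}
\bigg|\int h(F_\tau)\,w_0\,dx-\sum_{l=0}^\nu\frac{\tau^l}{l!}\int h(\hat Jx)\,w_l(0,x)\,dx\bigg|\le C\tau^{\nu+1}.
\label{taylor}
\end{equation}
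No derivative of $h$ occurs in the remainder, so $C$ does not depend on $h$ when $|h|\le1$.

We claim that for $l+m\le\nu$ the function $\partial_\tau^mw_l(0,\cdot)$ is $\phi_{\hat\Sigma}$ times a polynomial of type $l+m$. For $l=0$ the polynomial is $m!\,Q_m$. To pass from $l$ to $l+1$, use
\[
\partial_\tau^mw_{l+1}=\partial_\tau^{m+1}w_l-\sum_{b=0}^m\binom mb\mathrm{div}_x\big(\partial_\tau^{m-b}w_l\ \partial_\tau^bv\big).
\]
At $\tau=0$, $\partial_\tau^bv$ is a homogeneous polynomial of degree $b+2$ with bounded coefficients. The divergence raises the degree by at most one and reverses parity. So term $b$ has degree at most $3(l+m+1)-2b$, and has the parity of that number. This proves the claim.

Write $w_l(0,\cdot)=l!\,U_l\phi_{\hat\Sigma}$ and let $N\sim N(0,\hat\Sigma)$. The centred Gaussian vector $N'=N-\hat\Sigma\hat J^\top\hat W^{-1}\hat JN$ is independent of $\hat JN\sim N(0,\hat W)$. Hence the coefficient of $\tau^l$ in the sum in (\ref{taylor}) is
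\[
E\{h(\hat JN)U_l(N)\}=\int h\,\pi_l\,\phi_{\hat W},\qquad\text{where}\quad \pi_l(y)=E\,U_l(\hat\Sigma\hat J^\top\hat W^{-1}y+N'),
\]
the expectations being over $N$ only. Like $U_l$, the polynomial $\pi_l$ is of type $l$.

It remains to remove the cutoff. For $|h|\le1$ this costs at most $C\tau^{\nu+1}$, because $1-\zeta(\tau x)\le(\tau\|x\|/r)^{\nu+1}$. This proves (\ref{push}) for smooth $h$ of compact support. Such functions determine the total variation norm of a finite signed measure, so (\ref{push}) follows for Borel $h$. For a polynomial $h$, first replace $F_\tau$ by $F^\circ_\tau$ in (\ref{taylor}), using $\|F_\tau(x)-F^\circ_\tau(x)\|\le C\tau^{\nu+1}\|x\|^{\nu+2}$ for $\|\tau x\|\le2r$, and then remove the cutoff in the same way. \hfill$\square$

\section{The probabilities of the sets $\cE_1$ and $\cE_2$}

The first lemma rests on a standard rate in the law of large numbers (Baum and Katz, 1965), whose proof we include.

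\head{Lemma 1} \textit{Under (\ref{moment}), $1-P(\cE_1)=O(n^{-\lambda})$.}

\head{Proof of Lemma 1} Let $\xi$ be $\|X_j\|^{\nu+3}$, or an entry of $X_j$ or of $X_jX_j^\top$, so that $E|\xi|^{1+\lambda}<\infty$. It suffices to show that the mean of $N$ independent copies $\xi_i$ of $\xi$ is within any fixed distance of $E\xi$ with probability $1-O(N^{-\lambda})$. Put $\xi_i'=\xi_i1\{|\xi_i|\le N\}$. Then $E\xi_1'\to E\xi$, and by Markov's inequality $\xi_i'=\xi_i$ for all $i$ with probability $1-O(N^{-\lambda})$. Rosenthal's (1970) inequality states that $E|\sum Y_i|^m\le C_m\{\sum E|Y_i|^m+(\sum EY_i^2)^{m/2}\}$ for independent centred $Y_i$ and $m\ge2$. With $m=2+2\lambda$ it gives
\[
E\Big|N^{-1}\sum_i(\xi_i'-E\xi_i')\Big|^m\le C\big\{N^{1-m}E|\xi_1'|^m+(N^{-1}E|\xi_1'|^2)^{1+\lambda}\big\}\le CN^{-\lambda},
\]
because $E|\xi_1'|^m\le CN^{m-1-\lambda}$ and $N^{-1}E|\xi_1'|^2\le CN^{-\min(\lambda,1)}$. Markov's inequality completes the proof. \hfill$\square$

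\head{Lemma 2} \textit{Under (\ref{cramer}), $1-P(\cE_2)\le Ce^{-cn}$.}

\head{Proof of Lemma 2} Choose $b>0$ such that $|\chi_j(u)|\le1-2b$ for all $j$ and all $\|u\|\ge\delta/\sqrt k$. By Hoeffding's (1963) inequality, a mean of $N$ independent variables in $[-1,1]$ differs from its expectation by more than $z$ with probability at most $2e^{-Nz^2/2}$. Apply this to $\cos(u^\top X_{ji})$ and $\sin(u^\top X_{ji})$ with $z=b/\sqrt2$. Since centring does not change $|\hat\chi_j|$, we obtain for each such $u$
\[
E|\hat\chi_j(u)|^{n_j}\le(1-b)^{n_j}+4e^{-n_jb^2/4}\le5e^{-cn}.
\]
If $\|t\|>\delta/\e$, then $\|\e t_j/\rho_j\|\ge\delta/\sqrt k$ for some $j$, and so $E|\chi^*(t)|\le5e^{-cn}$. By Fubini's theorem $E\Delta_n\le C\sigma^{-p}e^{-cn}$. Now apply Markov's inequality, noting that $\sigma^{-p}\e^{-\nu-2}=e^{o(n)}$. \hfill$\square$

\section{Proof of Theorem 1}

By Lemmas 1 and 2 we may work on $\cE_1\cap\cE_2$. Let $\Psi$ be the signed measure with density $\phi_{\hat W}\sum_{l\le\nu}\e^l\pi_l$. Step 1 shows that $|P^*(T\in B)-\Psi(B)|\le C\e^{\nu+1}$ for all $B\in\cB$. Step 2 shows that $\pi_l=\check P_l$. Together they give (\ref{main}), and also (\ref{poly}), because $\pi_l$ is of type $l$.

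\subsection{Step 1: removing the noise}

Put $\tilde T=F_\e(\tilde S)$. By Propositions 1 and 2,
\begin{equation}
|P^*(\tilde T\in\Gamma)-\Psi(\Gamma)|\le C\e^{\nu+1}\qquad\text{for every Borel set }\Gamma\subseteq\R^q.
\label{TV}
\end{equation}
Proposition 1 also gives $P^*(\|\e\tilde S\|>r)\le C\e^{\nu+1}$, and $P(\|\sigma Z\|>\sigma^{1/2})\le p\sigma$. Outside these two events, $\e S$ and $\e\tilde S$ lie in the ball of radius $2r$, on which $G$ is Lipschitz. In that case $\|T-\tilde T\|\le C\sigma^{1/2}<\omega$, where $\omega=\sigma^{1/3}$.

Let $B\in\cB$ and $\Gamma=(\partial B)^\omega$. If exactly one of $T$ and $\tilde T$ lies in $B$, then the segment joining them meets $\partial B$. Using (\ref{TV}), we deduce that
\[
|P^*(T\in B)-P^*(\tilde T\in B)|\le P^*(\tilde T\in\Gamma)+C\e^{\nu+1}\le\Psi(\Gamma)+C\e^{\nu+1}.
\]
The density of $\Psi$ is at most $Ce^{-\theta\|y\|^2}$ for some constant $\theta\in(0,1)$. By H\"older's inequality and (\ref{boundary}),
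\[
\Psi(\Gamma)\le C\Big(\int_\Gamma e^{-\|y\|^2/2}dy\Big)^\theta\Big(\int e^{-\theta\|y\|^2/(2-2\theta)}dy\Big)^{1-\theta}\le C\omega^{\gamma\theta}\le C\e^{\nu+1}.
\]
Applying (\ref{TV}) to $B$ itself completes Step 1.

\subsection{Step 2: identifying the expansion}

Fix the samples and let $\tau\downarrow0$. Near the origin, $H(\tau,t)=\sum_{|\beta|\ge2}\tau^{|\beta|-2}\hat\kappa_\beta(\ii t)^\beta/\beta!$. So, by its definition, $\hat m_\alpha(\tau)$ is obtained from the polynomial $F^\circ_\tau(x)^\alpha$ by replacing each monomial $x^\beta$ with $\ii^{-|\beta|}\partial_t^\beta e^{H(\tau,t)}|_{t=0}$. By (\ref{psi}), this last quantity is $\int x^\beta\psi_\tau(x)\,dx+O(\tau^{\nu+2})$. Proposition 2 with $h(y)=y^\alpha$ therefore gives
\[
\hat m_\alpha(\tau)=\sum_{l=0}^\nu\tau^l\int y^\alpha\pi_l(y)\phi_{\hat W}(y)\,dy+O(\tau^{\nu+1}).
\]
Thus, for $l\le\nu$, the coefficient of $\tau^l$ in (\ref{formal}) is the Taylor series of the entire function $\mathscr F(\pi_l\phi_{\hat W})$. Hence $P_l(-\Phi_{0,\hat W}:\{\hat\eta_\alpha\})$ has density $\pi_l\phi_{\hat W}$, and Theorem 1 is proved. \hfill$\square$

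\section{Further discussion}

\noindent 1. The proof uses $g$ only through the smoothness of $G$ and the bounds (\ref{Gbounds}). So $g$ may depend on $n_1,\ldots,n_k$, as standardized $k$-sample statistics usually do, provided that (\ref{Gbounds}) holds uniformly.

\medskip
\noindent 2. Hall (1992) and Wood (2025) both expected their moment conditions to be far from optimal. The exponent in (\ref{moment}) is the smallest that works for all statistics satisfying (A).

\head{Proposition 3} \textit{Let $0<s<(\nu+3)(1+\lambda)$. Take $k=d=q=1$ and $g(x;y)=x-y$, and let $\cB$ consist of the half-lines $(-\infty,x]$. There is a population with a density and $E|X|^s<\infty$ such that, for every $C_0$, the probability that (\ref{main}) fails is not $O(n^{-\lambda})$.}

\head{Proof of Proposition 3} Put $m=\nu+3$, choose $a$ with $\max(s,m)<a<m(1+\lambda)$, and let $P(X>x)=x^{-a}$ for $x\ge1$. Fix a small $b\in(0,1)$ and then a large $L>EX^m+1$. Let $\mathcal D_i$ be the event that
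\[
Ln\le X_i^m\le2Ln\qquad\text{and}\qquad\Big|n^{-1}\sum_{i'\ne i}X_{i'}^l-EX^l\Big|\le b,\quad l=1,\ldots,m.
\]
These $n$ events are disjoint, since on $\mathcal D_i$ every other observation has $X_{i'}^m<Ln$. By the law of large numbers their union $\mathcal D$ has probability at least $c_Ln^{1-a/m}$, where $c_L>0$. On $\mathcal D$, the sample moments of order less than $m$ are within $2b$ of the population moments for large $n$, while that of order $m$ lies in $[L,3L]$. Hence $\mathcal D\subseteq\cE_1$ if we take $M=3L$, and $\hat\kappa_m\ge L-C$ with $C$ independent of $L$.

Here $T=S$ and $\check P_l=Q_l$. We have $P(|\sigma Z|>\sigma^{1/2})\le\sigma$, and $\psi_\e$ is bounded. So Proposition 1 shows that on $\mathcal D\cap\cE_2$ the left side of (\ref{main}) equals
\[
\e^{\nu+1}\sup_x\Big|\int_{-\infty}^xQ_{\nu+1}\phi_{\hat\Sigma}\Big|+O(\e^{\nu+5/4}).
\]
By (\ref{psi}), $Q_{\nu+1}\phi_{\hat\Sigma}$ is $(-1)^m\hat\kappa_m\phi_{\hat\Sigma}^{(m)}/m!$ plus terms involving only lower cumulants. The supremum is therefore at least $cL-C$, with $c$ and $C$ independent of $L$. Choose $L$ so that $cL-C>C_0$. Then (\ref{main}) fails on $\mathcal D\cap\cE_2$ for large $n$. By Lemma 2 this event has probability at least $c_Ln^{1-a/m}/2$, and $1-a/m>-\lambda$. \hfill$\square$

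\medskip
Appending independent normal coordinates to $X$ gives the same conclusion for every $d$.

\medskip
\noindent 3. The example can be standardized. Use the observations $(X_i,X_i^2)$ and $g(x;y)=(x_1-y_1)/(y_2-y_1^2)^{1/2}$. Then $\hat W=1$, the left side of (\ref{main}) is unchanged, and the number of finite moments is halved. For $\lambda\le1/7$ we have $4\lambda(2\nu+3)<(\nu+3)(1+\lambda)$. Thus, even for standardized statistics, Wood's moment condition needs a lower bound on $\lambda$, such as the one in his proof. We have not determined the best exponent within that narrower class.

\end{document}
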